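# A short proof of quantitative stability for fully random mixed-integer two-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Römisch and Vigerske bounded the change in the optimal value and solution set of a mixed-integer two-stage stochastic program under perturbations of its distribution. In their model the costs, technology matrix and right-hand side depend affinely on a random vector in a polyhedron. They assume a fixed rational recourse matrix, relatively complete recourse, dual feasibility, a compact first-stage set and finite second moments. We give a short proof under the same assumptions. Rounding down finitely many linear forms replaces the structure theory of parametric mixed-integer programs, and only the Minkowski–Weyl theorem and Hoffman's error bound are needed from polyhedral theory. The accompanying Hölder bound on the modulus of continuity, which requires a moment of order greater than two, is proved on bounded intervals. It cannot hold on the whole half-line.

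**Key words** Stochastic programming – mixed-integer recourse – stability – probability metric – rounding – error bound

## 1 Introduction

Two-stage models with integer recourse describe planning problems in which indivisible decisions are taken after random data have been observed [10]. Their distribution is usually estimated or discretized before they are solved, and one wants to know the effect of this replacement. We consider

$$\min\Big\{\langle c,x\rangle+\int_\Xi\Phi(q(\xi),h(\xi)-T(\xi)x)\,P(d\xi):x\in X\Big\},\tag{1}$$

where $\Phi(u,t)$ is the infimum of a mixed-integer linear program with cost $u$ and right-hand side $t$. The optimal value and solution set of (1) are denoted by $v(P)$ and $S(P)$.

For deterministic recourse costs, quantitative stability goes back to Schultz [18] and Rachev and Römisch [14]; see also [15]. Random costs were covered by Römisch and Vigerske [16, Theorem 1].¹ Related work treats qualitative stability [7] and, under a regret domination hypothesis, estimates in problem-dependent transport costs [13]. Fully random mixed-integer recourse is also the subject of [6], which we have not been able to consult.

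The proof in [16] rests on a detailed description of $\Phi$. It uses the representation of continuity regions as differences of translated cones [2], Hausdorff estimates for solution sets [4], a proximity theorem [8], and the basis decomposition of linear programs [19]. Further arguments from [15,18] show that the regions are locally finite in a uniform way and cut them into polyhedra with boundedly many faces.

Our purpose is to prove the theorem without these results. The main observation is that, for a rational recourse matrix, the feasible integer decisions depend on $t$ only through one integer vector $\lfloor Gt\rfloor$, where $G$ is a fixed matrix. The level sets of $t\mapsto\lfloor Gt\rfloor$ are already half-open polyhedra with a fixed number of inequalities, and they are easy to count. A single one-sided inequality (Proposition 1 in Section 2) gives both the Lipschitz estimate on these sets and the lower semicontinuity of $\Phi$. Section 3 lists the assumptions and derives the stability theorem. One assertion of [16], the range of validity of its Hölder bound, needs a correction (Remark 1).

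The plan of truncating, summing over polyhedral pieces and estimating a tail is that of [15,16,18], and the individual devices are classical. Eliminating continuous variables and rounding right-hand sides is familiar from the theory of Chvátal functions [3,5]. Moving only the continuous part of a feasible point is the idea of [18, Lemma 2.3]; see also [1]. Subtracting integer multiples of cone generators comes from Meyer [12] and Cook et al. [8], and the extension formula is McShane's [11]. What we add is the use of the rounding cells in place of the continuity regions, and the resulting short argument.

¹ Statement numbers and quotations refer to the authors' manuscript of [16].

## 2 Value functions of mixed-integer linear programs

Throughout, $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is a vector of ones. Inequalities between vectors and the floor $\lfloor\cdot\rfloor$ are taken componentwise. Let $W\in\mathbb Q^{r\times\hat m}$, $\bar W\in\mathbb Q^{r\times\bar m}$, $A:=(W,\bar W)$ and $n:=\hat m+\bar m$. Define

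$$M(t):=\{w=(y,\bar y)\in\mathbb Z^{\hat m}\times\mathbb R^{\bar m}:Aw\le t\},\qquad \Phi(u,t):=\inf_{w\in M(t)}\langle u,w\rangle.\tag{2}$$

The feasible right-hand sides and the dual feasible costs form the sets

$$\mathcal T:=\{t\in\mathbb R^r:M(t)\ne\emptyset\},\qquad\mathcal U:=\{A^\top\pi:\pi\in\mathbb R^r,\ \pi\le0\}.$$

We quote two facts about linear inequalities in real variables.

**Lemma 1** *(i) (Minkowski–Weyl; see [17, Chapter 7].) A cone has the form $\{a:Da\le0\}$ with a rational matrix $D$ if and only if it consists of the nonnegative combinations of finitely many integer vectors.*

*(ii) (Hoffman [9].) For each matrix $D$ there is a constant $H$ with the following property. If the system $Dv\le b$ is solvable and $Dv_0\le b+\varepsilon\mathbf 1$ with $\varepsilon\ge0$, then the system has a solution $v$ with $\|v-v_0\|\le H\varepsilon$.*

The next lemma provides the partition of the right-hand sides.

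**Lemma 2** *There is a matrix $G\in\mathbb Q^{N\times r}$ such that, for all $y\in\mathbb Z^{\hat m}$ and $t\in\mathbb R^r$,*

$$(y,\bar y)\in M(t)\ \text{ for some }\bar y\quad\Longleftrightarrow\quad GWy\le\lfloor Gt\rfloor.$$

*Proof* The vectors $b$ for which $\bar W\bar y\le b$ is solvable form the cone generated by the unit vectors and the columns of $\bar W$ and $-\bar W$. By Lemma 1(i) this cone equals $\{b:Gb\ge0\}$ for a rational $G$, possibly zero. Multiply $G$ by a positive integer so that $GW$ is integral. The left-hand statement says that $G(t-Wy)\ge0$. Since $GWy$ is integral, this is equivalent to $GWy\le\lfloor Gt\rfloor$. □

We fix such a $G$. The following proposition contains all that we need to know about $\Phi$. It is derived from Lemmas 1 and 2 in the appendix.

**Proposition 1** *There is a constant $C>0$, depending only on $W$ and $\bar W$, such that for all $u,u'\in\mathcal U$ and $t,t'\in\mathcal T$*

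$$|\Phi(u,t)|\le C\|u\|(1+\|t\|),\tag{3}$$

*and, whenever $\lfloor Gt\rfloor\le\lfloor Gt'\rfloor$,*

$$\Phi(u',t')-\Phi(u,t)\le C\big((1+\|t\|)\|u-u'\|+\|u'\|\,\|t-t'\|\big).\tag{4}$$

*Moreover, $\Phi$ is lower semicontinuous on $\mathcal U\times\mathcal T$.*

## 3 Stability of mixed-integer two-stage stochastic programs

We return to (1), with $\Phi$ given by (2). Let $c\in\mathbb R^m$, let $X\subseteq\mathbb R^m$ be nonempty, let $\Xi\subseteq\mathbb R^s$ be a polyhedron, and let $q,h,T$ be affine in $\xi$. Write $\mathcal P_2(\Xi)$ for the Borel probability measures on $\Xi$ with finite second moment, and put

$$t_x(\xi):=h(\xi)-T(\xi)x,\qquad g_x(\xi):=\Phi(q(\xi),t_x(\xi)),\qquad F_P(x):=\langle c,x\rangle+\int_\Xi g_x\,dP.$$

The assumptions are those of [16]:

**(B1)** $W$ and $\bar W$ are rational.

**(B2)** $t_x(\xi)\in\mathcal T$ for all $x\in X$ and $\xi\in\Xi$.

**(B3)** $q(\xi)\in\mathcal U$ for all $\xi\in\Xi$.

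**(B4)** $P\in\mathcal P_2(\Xi)$.

Let $\mathcal F_2(\Xi)$ consist of the functions $f:\Xi\to\mathbb R$ with

$$|f(\xi)|\le\max\{1,\|\xi\|^2\},\qquad|f(\xi)-f(\eta)|\le\max\{1,\|\xi\|,\|\eta\|\}\|\xi-\eta\|\qquad(\xi,\eta\in\Xi).$$

Let $\mathcal B_{\mathrm{ph}_k}(\Xi)$ be the family of polyhedra in $\Xi$ with at most $k$ nonempty faces. The metric used in [16] is

$$\zeta_{2,\mathrm{ph}_k}(P,Q):=\sup\Big\{\Big|\int_Bf\,d(P-Q)\Big|:f\in\mathcal F_2(\Xi),\ B\in\mathcal B_{\mathrm{ph}_k}(\Xi)\Big\}.\tag{5}$$

For $R\ge1$ set $\Xi_R:=\{\xi\in\Xi:\|\xi\|\le R\}$ and $\tau_P(R):=\int_{\Xi\setminus\Xi_R}\|\xi\|^2\,dP$.

**Proposition 2** *Assume (B1)–(B3) and let $X$ be bounded. There are $L>0$ and $k\in\mathbb N$ such that, for all $x\in X$, $R\ge1$ and $P,Q\in\mathcal P_2(\Xi)$,*

$$\Big|\int_\Xi g_x\,d(P-Q)\Big|\le L\big(R^{r+1}\zeta_{2,\mathrm{ph}_k}(P,Q)+\tau_P(R)\big).\tag{6}$$

*Proof* Since $X$ is bounded, there is $\kappa\ge1$ such that $q$ and all $t_x$, $x\in X$, are $\kappa$-Lipschitz and bounded in norm by $\kappa(1+\|\xi\|)$. By Proposition 1, $g_x$ is lower semicontinuous, hence Borel. With $K:=3C\kappa^2$, the same proposition gives

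$$|g_x(\xi)|\le K(1+\|\xi\|)^2,\tag{7}$$

$$|g_x(\xi)-g_x(\eta)|\le K(1+\max\{\|\xi\|,\|\eta\|\})\|\xi-\eta\|\quad\text{if }\lfloor Gt_x(\xi)\rfloor=\lfloor Gt_x(\eta)\rfloor.\tag{8}$$

Suppose that $\Xi$ is described by $\ell$ inequalities, and put $k:=2^{\ell+2s+2N}$. A face is determined by its active inequalities, so every polyhedron described by at most $\ell+2s+2N$ inequalities has at most $k$ nonempty faces. Fix $x,R,P,Q$ and abbreviate $\zeta:=\zeta_{2,\mathrm{ph}_k}(P,Q)$. We partition $\Xi_R$ into the cells

$$B_z:=\{\xi\in\Xi_R:\lfloor Gt_x(\xi)\rfloor=z\}\qquad(z\in\mathbb Z^N).$$

*Number of cells.* Let $\gamma\ge1$ bound the operator norm of $G$. The set $t_x(\Xi_R)$ lies in $[-2\kappa R,2\kappa R]^r$, which is covered by at most $(5\kappa\gamma R)^r$ cubes of edge $1/\gamma$. On each such cube every component of $Gt$ varies by at most $1$, so $\lfloor Gt\rfloor$ takes at most $2^N$ values. Hence at most $2^N(5\kappa\gamma R)^r$ cells are nonempty.

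*One cell.* Let $B_z\neq\emptyset$. By (7), (8) and $1+R\le2R$, the function $g:=g_x/(2KR)$ is $1$-Lipschitz on $B_z$ and satisfies $|g(\xi)|\le1+\|\xi\|$ there. Define

$$f(\xi):=\min\Big\{1+\|\xi\|,\ \inf_{\eta\in B_z}\big(g(\eta)+\|\xi-\eta\|\big)\Big\}\qquad(\xi\in\Xi).\tag{9}$$

Since $g(\eta)+\|\xi-\eta\|\ge-1-\|\eta\|+\|\xi-\eta\|\ge-1-\|\xi\|$, we have $|f(\xi)|\le1+\|\xi\|$. As an infimum of $1$-Lipschitz functions, $f$ is $1$-Lipschitz. Thus $f/2\in\mathcal F_2(\Xi)$. On $B_z$ the inner infimum is attained at $\eta=\xi$, so $f=g$ there.

The cell $B_z$ is the increasing union of the polyhedra

$$\{\xi\in\Xi_R:z\le Gt_x(\xi)\le z+(1-1/j)\mathbf 1\}\in\mathcal B_{\mathrm{ph}_k}(\Xi)\qquad(j=1,2,\dots).$$

Applying (5) to these polyhedra and using dominated convergence, we obtain

$$\Big|\int_{B_z}g_x\,d(P-Q)\Big|=2KR\,\Big|\int_{B_z}f\,d(P-Q)\Big|\le4KR\,\zeta.\tag{10}$$

*The tail.* The function $\|\xi\|^2/2$ belongs to $\mathcal F_2(\Xi)$, and both $\Xi$ and $\Xi_R$ belong to $\mathcal B_{\mathrm{ph}_k}(\Xi)$. Subtracting the integrals over these two sets gives $\tau_Q(R)\le\tau_P(R)+4\zeta$. Outside $\Xi_R$ we have $|g_x(\xi)|\le4K\|\xi\|^2$ by (7). Therefore

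$$\Big|\int_{\Xi\setminus\Xi_R}g_x\,d(P-Q)\Big|\le4K\big(\tau_P(R)+\tau_Q(R)\big)\le8K\tau_P(R)+16K\zeta.\tag{11}$$

Summing (10) over the nonempty cells and adding (11) yields (6) with $L:=4K\big(2^N(5\kappa\gamma)^r+4\big)$. □

As in [16], the theorem is expressed through the functions

$$\phi_P(t):=\inf_{R\ge1}\{R^{r+1}t+\tau_P(R)\},\qquad\Psi_P(t):=t+\psi_P^{-1}(2t)\qquad(t\ge0),$$

where

$$\psi_P(\sigma):=\inf\{F_P(x)-v(P):x\in X,\ d(x,S(P))\ge\sigma\},\qquad\psi_P^{-1}(t):=\sup\{\sigma\ge0:\psi_P(\sigma)\le t\}.$$

Note that $\phi_P(0)=0$ by (B4). The distance $d$ and the closed unit ball $\mathbb B$ may refer to any norm on $\mathbb R^m$. The choice of norm in $\mathcal F_2(\Xi)$ is also immaterial: another norm changes (5) by a bounded factor, and $\phi_P(\lambda t)\le\lambda\phi_P(t)$ for $\lambda\ge1$.

**Theorem 1** *Assume (B1)–(B4) and let $X$ be compact. There are $L>0$ and $k\in\mathbb N$ such that every $Q\in\mathcal P_2(\Xi)$ satisfies*

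$$|v(P)-v(Q)|\le L\phi_P(\zeta_{2,\mathrm{ph}_k}(P,Q)),\tag{12}$$

$$\emptyset\ne S(Q)\subseteq S(P)+\Psi_P\big(L\phi_P(\zeta_{2,\mathrm{ph}_k}(P,Q))\big)\mathbb B.\tag{13}$$

*If $\mu_p:=\int_\Xi\|\xi\|^p\,dP<\infty$ for some $p>2$, then*

$$\phi_P(t)\le(1+\mu_p)\max\big\{t^{\frac{p-2}{p+r-1}},\,t\big\}\qquad(t\ge0).\tag{14}$$

*In particular, $\phi_P(t)$ is at most a constant multiple of $t^{\frac{p-2}{p+r-1}}$ on every bounded interval.*

*Proof* By Proposition 1, $x\mapsto g_x(\xi)$ is lower semicontinuous on $X$ for each $\xi$. By (7) and Fatou's lemma, $F_P$ and $F_Q$ are finite and lower semicontinuous on $X$. So $S(P)$ and $S(Q)$ are nonempty and compact.

Take $L$ and $k$ from Proposition 2, and let $\delta$ be the right-hand side of (12). The infimum over $R$ in (6) gives $|F_P-F_Q|\le\delta$ on $X$, which proves (12). For $x\in S(Q)$ we get

$$\psi_P\big(d(x,S(P))\big)\le F_P(x)-v(P)\le v(Q)+\delta-v(P)\le2\delta.$$

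Hence $d(x,S(P))\le\psi_P^{-1}(2\delta)\le\Psi_P(\delta)$, which is (13).

Finally, $\tau_P(R)\le\mu_pR^{2-p}$. We obtain (14) by choosing $R=t^{-1/(p+r-1)}$ for $0<t\le1$ and $R=1$ for $t>1$. □

For bounded $\Xi$ we recover [16, Corollary 1].

**Corollary 1** *Assume (B1)–(B3), and let $X$ be compact and $\Xi$ bounded. For suitable $L$ and $k$, estimates (12) and (13) hold for all Borel probability measures $P,Q$ on $\Xi$, with $\phi_P$ replaced by the identity.*

*Proof* Fix $R\ge1$ with $\Xi_R=\Xi$. Then $\phi_P(t)\le R^{r+1}t$, and $\Psi_P$ is increasing. □

*Remark 1* In [16] the bound $\phi_P(t)\le\mathrm{const}\cdot t^{(p-2)/(p+r-1)}$ is stated for every $t\ge0$ and proved for small $t$. It is false for large $t$, because $\phi_P(t)\ge t$ and the exponent is less than one. For the same reason, the term $t$ in (14) cannot be omitted. The theorem in [16] also cites conditions (B1)–(B5), but only (B1)–(B4) are defined there, and no further condition is needed.

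*Remark 2* Two small changes, not needed for Theorem 1, allow $R^{r+1}$ to be replaced by $R^e$ in (6) and in $\phi_P$, where $e:=\min\{s,\operatorname{rank}G\}\le r$.

First, $Gt_x(\Xi_R)$ has diameter $O(R)$ and lies in an affine subspace of dimension at most $e$. It is therefore covered by $O(R^e)$ sets of diameter at most $1$, uniformly in $x$. Each of them meets at most $2^N$ level sets of the floor, so there are $O(R^e)$ nonempty cells.

Second, put $\omega(\xi):=\max\{1,\|\xi\|\}$ and $J(\xi):=\omega(\xi)\xi$. For $\|\eta\|\le\|\xi\|$ write

$$J(\xi)-J(\eta)=\omega(\xi)(\xi-\eta)+(\omega(\xi)-\omega(\eta))\eta.$$

The norm of the last term is at most $\omega(\xi)\|\xi-\eta\|$, and also at most $\|J(\xi)\|-\|J(\eta)\|\le\|J(\xi)-J(\eta)\|$. Hence

$$\tfrac12\omega(\xi)\|\xi-\eta\|\le\|J(\xi)-J(\eta)\|\le2\omega(\xi)\|\xi-\eta\|.$$

By (7) and (8), $g:=g_x/(4K)$ satisfies $|g(\xi)|\le1+\|J(\xi)\|$ and $|g(\xi)-g(\eta)|\le\|J(\xi)-J(\eta)\|$ on each cell. Use (9) with $J(\xi),J(\eta)$ in place of $\xi,\eta$ inside the norms. This again gives an extension $f$ with $f/2\in\mathcal F_2(\Xi)$, and the bound in (10) becomes $8K\zeta$. For the modified $\phi_P$, the choice $R=t^{-1/(p-2+e)}$, $0<t\le1$, improves the exponent in (14) to $(p-2)/(p-2+e)$.

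## A Proof of Proposition 1

We first show that there is a constant $C_0$ such that, for all $(u,t)\in\mathcal U\times\mathcal T$,

$$\Phi(u,t)=\inf\{\langle u,w\rangle:w\in M(t),\ \|w\|\le C_0(1+\|t\|)\}.\tag{15}$$

By Lemma 1(i), the cone $\{a:Aa\le0\}$ is generated by finitely many vectors $a_i\in\mathbb Z^n$. Let $w\in M(t)$, and consider the system $Aw\le Av\le t$ in the real unknown $v$. It is solved by $v=w$. Since $Aw\le t$, the point $v_0=0$ violates each inequality by at most $\|t\|$. Lemma 1(ii) gives a solution $v$ with $\|v\|\le H_1\|t\|$, where $H_1$ depends only on $A$.

As $A(w-v)\le0$, we can write $w-v=\sum_i\lambda_ia_i$ with $\lambda_i\ge0$. Put

$$w^*:=w-\sum_i\lfloor\lambda_i\rfloor a_i=v+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)a_i.$$

The first expression shows that $w^*\in\mathbb Z^{\hat m}\times\mathbb R^{\bar m}$ and $Aw^*\ge Aw$. The second shows that $Aw^*\le Av\le t$ and $\|w^*\|\le H_1\|t\|+\sum_i\|a_i\|$. For $u=A^\top\pi$ with $\pi\le0$ we have

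$$\langle u,w^*\rangle=\langle\pi,Aw^*\rangle\le\langle\pi,Aw\rangle=\langle u,w\rangle.$$

This proves (15) with $C_0:=1+H_1+\sum_i\|a_i\|$. Estimate (3) follows for any $C\ge nC_0$.

Now let $\lfloor Gt\rfloor\le\lfloor Gt'\rfloor$, and let $w=(y,\bar y)$ be admissible in (15). By Lemma 2, $GWy\le\lfloor Gt\rfloor\le\lfloor Gt'\rfloor$, so the system $\bar W\bar y'\le t'-Wy$ is solvable. The point $\bar y$ violates it by at most $\|t-t'\|$. Lemma 1(ii) yields $w'=(y,\bar y')\in M(t')$ with $\|w'-w\|\le H_2\|t-t'\|$, where $H_2$ depends only on $\bar W$. Thus

$$\begin{aligned}\Phi(u',t')\le\langle u',w'\rangle&=\langle u,w\rangle+\langle u'-u,w\rangle+\langle u',w'-w\rangle\\&\le\langle u,w\rangle+nC_0(1+\|t\|)\|u-u'\|+nH_2\|u'\|\,\|t-t'\|.\end{aligned}$$

Taking the infimum over $w$ gives (4) with $C:=n\max\{C_0,H_2\}$.

Finally, let $(u_j,t_j)\to(u',t')$ in $\mathcal U\times\mathcal T$. For large $j$ every component of $Gt_j$ is strictly smaller than that of $\lfloor Gt'\rfloor+\mathbf 1$, so $\lfloor Gt_j\rfloor\le\lfloor Gt'\rfloor$. Then (4) gives $\Phi(u',t')\le\liminf_j\Phi(u_j,t_j)$. □
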